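\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\epsF}{\mathcal{F}_{d,n}^\varepsilon}
\newcommand{\F}{\mathcal{F}_{d,n}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}

\title{Sharp Concentration for Random Parseval Frames\\ and the Typical Paulsen Distance}
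\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ballas, Karabatman, and Needham showed that the $n$ vectors of a Haar random Parseval frame in $\R^d$ are likely to have norms within $\varepsilon$ of $\sqrt{d/n}$, provided that $\varepsilon$ exceeds a multiple of $\sqrt{(d+\ln n)/n}$. We prove that this event has probability at least $(1-e^{-n\varepsilon^2/2})^n$ for every $\varepsilon>0$ and all $n>d$. For $n\ge 2d$, $n$ above an absolute constant, and $\varepsilon\le 1/10$, the probability agrees, up to a constant rescaling of $\varepsilon$, with the corresponding one for $n-1$ independent Gaussians of variance $1/n$. As an application, we determine the order of the typical distance in the Paulsen problem. If $n$ exceeds an absolute constant, $d<n$, and $0<\varepsilon\le1/2$, then with probability at least $1-3e^{-n}$ a uniformly random $\varepsilon$-nearly equal-norm Parseval frame has squared distance of order $\varepsilon^2d+\min\{1,\varepsilon^2d^2/(n-d)\}$ from the equal-norm Parseval frames.
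\end{abstract}

\section{Introduction}

A frame is a spanning sequence $(x_i)_{i=1}^n$ in $\R^d$. It encodes a signal $v$ by the coefficients $\langle v,x_i\rangle$, and when $n>d$ the surplus coefficients protect the signal against noise and loss. The frame is \emph{Parseval} if $\sum_i x_ix_i^*=I_d$, and \emph{equal-norm} if its vectors have a common length. Frames with both properties are optimal for the erasure of one coefficient~\cite{HP}, and their vectors have length $\sqrt{d/n}$.

Parseval frames form a Stiefel manifold, so there is a natural way to choose one at random. Ballas, Karabatman, and Needham~\cite{BKN} asked how close such a frame is to being equal-norm. Their main result~\cite[Theorem 3.1]{BKN} states that, for $n>d\ge2$,
\begin{equation}\label{eq:BKN}
\PP\Big(\max_i\big|\|x_i\|-\sqrt{d/n}\big|\ge\varepsilon\Big)\le e^{-(n-2)(\varepsilon-\varepsilon_0)^2/8}
\quad\text{if}\quad
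\varepsilon>\varepsilon_0\coloneqq\frac{3\sqrt{17}}4\sqrt{\frac{d+\ln n}{n}} .
\end{equation}
They also studied the Paulsen problem, which asks how far a frame that has both properties up to relative error $\varepsilon$ can be from one that has them exactly. For a uniformly random frame of this kind, they bound the squared distance by $O(\varepsilon^2d)$ with high probability once $n\gtrsim d^3\ln(2d)/\varepsilon^4$~\cite[Theorem 4.3]{BKN}.

Both results require the tolerance to exceed the natural fluctuations of a random frame. The Paulsen problem, however, is of most interest when $\varepsilon$ is small, and then the frames in question form a set of exponentially small measure. In this paper we treat arbitrarily small tolerances. We estimate the measure of this set and locate its typical members.

\subsection{Contributions and Outline}

Throughout, $c$, $C$, and $n_0$ are positive absolute constants, and $c$ and $C$ may change from line to line.

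\smallskip
\noindent\textbf{A Product Bound.} In Section~\ref{sec:product}, we show that the Chernoff bounds for the individual frame vectors may be multiplied as though the vectors were independent (Theorem~\ref{thm:product}). In particular, for all $n>d\ge1$ and all $\varepsilon>0$,
\[
\PP\Big(\max_i\big|\|x_i\|-\sqrt{d/n}\big|<\varepsilon\Big)\ge\big(1-e^{-n\varepsilon^2/2}\big)^n .
\]
This implies \eqref{eq:BKN}, has no threshold, and does not depend on $d$. The proof is a change of variables on the Grassmannian.

\smallskip
\noindent\textbf{Two-Sided Concentration.} In Section~\ref{sec:twosided}, we prove that the same probability lies between $\erf(c\varepsilon\sqrt n)^{n-1}$ and $\erf(C\varepsilon\sqrt n)^{n-1}$ when $n\ge\max\{n_0,2d\}$ and $\varepsilon\le1/10$. We also give matching small-ball estimates for all $d<n$ with $n\ge n_0$ (Theorem~\ref{thm:twosided}). The main step is a bound on the joint density of the squared norms.

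\smallskip
\noindent\textbf{Application to the Paulsen Problem.} In Section~\ref{sec:paulsen}, we use the sampling model of~\cite{BKN}. For $n\ge n_0$, $d<n$, and $0<\varepsilon\le1/2$, we show that the squared Paulsen distance has order $\varepsilon^2d+\min\{1,\varepsilon^2d^2/(n-d)\}$ with probability at least $1-3e^{-n}$ (Theorem~\ref{thm:paulsen}). Thus the $O(\varepsilon^2d)$ bound needs only $n\ge\max\{n_0,2d\}$, and it cannot be improved. It can fail at low redundancy: for $n=d+1$ and $\varepsilon=1/d$, the typical squared distance has order $\varepsilon d$.

\smallskip
The bounds of Section~\ref{sec:product} are explicit. Unlike those of~\cite{BKN}, the constants in Sections~\ref{sec:twosided} and~\ref{sec:paulsen} are not computed, and the value of $n_0$ that our proof gives is large.

\subsection{Related Work}

Each $\|x_i\|^2$ has a beta distribution, whose tail bounds are familiar from the study of random projections~\cite{DG,HLW}. A union bound then gives the lower bound $1-2ne^{-n\varepsilon^2/2}$ for the probability displayed above. This already improves on \eqref{eq:BKN}, and this method is the strongest earlier one that we know of. Where the union bound is close to $1$, Theorem~\ref{thm:product} saves only the factor $2$. The new content lies in the range where the union bound is vacuous. The form of Theorem~\ref{thm:product} is modeled on \v{S}id\'ak's inequality for Gaussian vectors~\cite{Sidak}. In the opposite direction, the Brascamp--Lieb inequality on $SO(n)$ of Barthe, Cordero-Erausquin, Ledoux, and Maurey~\cite{BCLM} gives product upper bounds. We use it repeatedly, but a direct application yields the small-ball exponent $n/2$, whereas the true exponent is $n-1$.

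For the worst case of the Paulsen problem, Kwok, Lau, Lee, and Ramachandran~\cite{KLLR} proved the first bound independent of $n$, and Hamilton and Moitra~\cite{HM} improved it to $O(\varepsilon d^2)$. Ramachandran~\cite{Ram} obtained $O(\varepsilon d)$ for a wide range of parameters, and the general real case is announced in~\cite{LR}. Mixon, Needham, and Shonkwiler~\cite{MNS} recently proved the bound $3\varepsilon d$ for complex frames. We use none of these worst-case results.

For independent random unit vectors, Kwok, Lau, and Ramachandran~\cite{KLR} proved an $O(\varepsilon^2d)$ bound, and the scaling estimates of~\cite{Ram,LR} reach $n\gtrsim d/\varepsilon^2$. This is the natural limit of independent sampling, since with fewer vectors the frame is unlikely to be $\varepsilon$-nearly Parseval. Theorem~\ref{thm:paulsen} imposes no relation between $n$ and $\varepsilon$.

Several of our tools come from this literature. The diagonal scaling action and its convex potential go back to~\cite{GGMS,Barthe}, and scaling was brought to the Paulsen problem in~\cite{KLLR,HM}. The principle that a spectral gap makes a scaling path short is from~\cite{KLR}, and the use of Naimark complements is from~\cite{CC}. Bounding a density by Fourier inversion and a H\"older-type inequality is a standard method; see~\cite{RV}.

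\section{A Product Bound for Random Parseval Frames}\label{sec:product}

\subsection{Frames, Projections, and Notation}

Let $1\le d<n$ and $p\coloneqq d/n$. We also write $p$ for the constant vector $(p,\dots,p)$. A frame is identified with the $n\times d$ matrix whose rows are its vectors. Parseval frames are then the matrices $U$ with $U^*U=I_d$, and a \emph{random Parseval frame} is one drawn from the Haar probability measure on this Stiefel manifold (the symmetric measure of~\cite{BKN}).

Let $\Gr$ be the Grassmannian of rank-$d$ orthogonal projections of $\R^n$. The Gram matrix $P=UU^*$ of a random Parseval frame has the $O(n)$-invariant law on $\Gr$, and its diagonal
\[
\mu=\mu(P)\coloneqq(P_{11},\dots,P_{nn})
\]
is the vector of squared norms. We measure deviations from $p$ by the Chernoff exponent of the beta distribution,
\[
z(x)\coloneqq\frac d2\ln\frac px+\frac{n-d}2\ln\frac{1-p}{1-x},\qquad 0<x<1 .
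\]
This is $n/2$ times a Kullback--Leibler divergence. It is strictly convex and vanishes at $p$. Differentiation, and the usual comparisons with the Hellinger and $\chi^2$ divergences, give
\begin{equation}\label{eq:z}
z'(x)=\frac n2\cdot\frac{x-p}{x(1-x)},\qquad
\frac n2(\sqrt x-\sqrt p)^2\le z(x)\le\frac n2\cdot\frac{(x-p)^2}{x(1-x)} .
\end{equation}
The Naimark complement $P\mapsto I_n-P$ exchanges $d$ and $n-d$, negates $\mu-p$, and preserves the invariant measure and the numbers $z(\mu_i)$.

The main result of this section is as follows.

\begin{theorem}[Product Bound over the Stiefel Manifold]\label{thm:product}
Let $(x_i)_{i=1}^n$ be a random Parseval frame in $\R^d$, where $n>d\ge1$. For all $s_1,\dots,s_n>0$,
\[
\PP\big(z(\|x_i\|^2)<s_i\text{ for all }i\big)\ge\prod_{i=1}^n(1-e^{-s_i}).
\]
\end{theorem}

\begin{corollary}\label{cor:product}
For every $\varepsilon>0$,
\[
\PP\Big(\max_i\big|\|x_i\|-\sqrt{d/n}\big|<\varepsilon\Big)\ge\big(1-e^{-n\varepsilon^2/2}\big)^n .
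\]
This is at least $95\%$ if $n\varepsilon^2\ge2\ln(20n)$, and at least $99\%$ if $n\varepsilon^2\ge2\ln(100n)$. For relative errors $0<\varepsilon\le1$,
\[
\PP\Big(\max_i\big|\|x_i\|^2-d/n\big|<\varepsilon d/n\Big)\ge\big(1-e^{-d\varepsilon^2/12}\big)^n .
\]
\end{corollary}

\begin{proof}
The first bound follows from the theorem and \eqref{eq:z}. For the second, note that $|x-p|\ge\varepsilon p$ implies $|\sqrt x-\sqrt p|\ge(\sqrt2-1)\varepsilon\sqrt p$, and that $(\sqrt2-1)^2\ge1/6$.
\end{proof}

\begin{remark}
If $\varepsilon>\varepsilon_0$, then $\ln n\le\frac{16}{153}n\varepsilon^2$. The failure probability in the first bound is then at most $ne^{-n\varepsilon^2/2}\le e^{-n\varepsilon^2/3}$, which is smaller than the bound in \eqref{eq:BKN}.
\end{remark}

\subsection{Geometric Ingredients}

For $t\in\R^n$, put $T=\diag(t)$ and let $t\cdot P$ be the projection onto the range of $e^{T/2}U$:
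\[
t\cdot P\coloneqq e^{T/2}U(U^*e^TU)^{-1}U^*e^{T/2}.
\]
This is an action of $\R^n$ on $\Gr$ in which constant vectors act trivially. Its derivative in $t$ at $0$ is
\[
A_Pt\coloneqq\tfrac12\big((I_n-P)TP+PT(I_n-P)\big).
\]
Define
\[
\Phi_P(t)\coloneqq\frac n2\ln\det(U^*e^TU)-\frac d2\sum_it_i,\qquad
L(P)\coloneqq\diag(\mu)-(P_{ij}^2)_{i,j}.
\]
Since $\sum_jP_{ij}^2=\mu_i$, the matrix $L(P)$ is the Laplacian of the graph with edge weights $P_{ij}^2$. In particular, it is positive semidefinite.

We call $P$ \emph{generic} if no $d\times d$ minor of $U$ vanishes. Generic projections form an open set of full measure, which the action preserves. Let $H=\{t:\sum t_i=0\}$ and $\Delta=\{a\in(0,1)^n:\sum a_i=d\}$. The facts in the next lemma are classical in substance; compare~\cite{GGMS,Barthe,Chikuse}.

\begin{lemma}\label{lem:action}
\begin{enumerate}
\item[(a)] If $t(P)$ is a smooth $\R^n$-valued function on an open subset of $\Gr$, then $P\mapsto t(P)\cdot P$ has Jacobian $e^{-\Phi_P(t(P))}\,|\det(I_n+Dt\circ A_P)|$.
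\item[(b)] We have $D\mu\circ A_P=L(P)$ and $\|A_Pt\|_\Fr^2=\frac12\langle t,L(P)t\rangle$. Also $\nabla\Phi_P(t)=\frac n2(\mu(t\cdot P)-p)$ and $\nabla^2\Phi_P(t)=\frac n2L(t\cdot P)$, so $\Phi_P$ is convex.
\item[(c)] If $P$ is generic, then $\Phi_P$ is bounded below and $L(P)$ is positive definite on $H$. For each $a\in\Delta$ there is a unique $t\in H$ with $\mu(t\cdot P)=a$, and it depends smoothly on $(a,P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $V$ be the range of $P$. An invertible matrix $g$ acts on the tangent space $\mathrm{Hom}(V,\R^n/V)$ by $M\mapsto\bar gM(g|_V)^{-1}$, where $\bar g$ is the induced map of quotients. The map $g|_V$ scales volume by $v=\det(U^*g^*gU)^{1/2}$, and $\bar g$ scales it by $|\det g|/v$. So $g$ has Jacobian $(|\det g|/v)^dv^{-(n-d)}$, which equals $e^{-\Phi_P(t)}$ for $g=e^{T/2}$. This proves the claim for constant $t$. In general, write
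\[
t(P')\cdot P'=t(P)\cdot\big((t(P')-t(P))\cdot P'\big).
\]
The inner map has derivative $I+A_P\circ Dt$ at $P'=P$, and $\det(I+A_P\circ Dt)=\det(I_n+Dt\circ A_P)$.

(b) The $i$-th diagonal entry of $A_Pt$ is $\mu_it_i-\sum_jP_{ij}^2t_j$, and $2\|A_Pt\|_\Fr^2=\tr(PT^2)-\tr(PTPT)$. Differentiating the determinant gives the gradient of $\Phi_P$, and the first identity then gives its Hessian.

(c) By the Cauchy--Binet formula,
\[
\ln\det(U^*e^TU)=\ln\sum_{|J|=d}\det(U_J)^2e^{\langle t,\mathbf 1_J\rangle}.
\]
This is the log-Laplace transform of a measure that charges every vertex of the polytope $\overline\Delta$. Hence its gradient lies in $\Delta$, and its Hessian is positive definite on $H$. Subtracting $\langle a,t\rangle$, with $a\in\Delta$, gives a function that is unchanged by adding constant vectors and tends to infinity on $H$. Its unique minimizer in $H$ is the required $t$, which is smooth by the implicit function theorem. The case $a=p$ shows that $\Phi_P$ is bounded below.
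\end{proof}

\subsection{Proof of Theorem~\ref{thm:product}}

The idea is to stretch the event over almost all of $\Gr$ by a map with small Jacobian.

\begin{proof}[Proof of Theorem~\ref{thm:product}]
On the open interval $\mathcal I_i=\{x:z(x)<s_i\}$, define
\[
u_i(x)\coloneqq-\ln\frac{1-e^{z(x)-s_i}}{1-e^{-s_i}},\qquad
\psi_i(x)\coloneqq\frac{2u_i(x)}{n(x-p)},\qquad\psi_i(p)\coloneqq0 .
\]
The function $u_i$ is a strictly increasing convex function of $z$, so it is strictly convex in $x$. It satisfies $u_i(p)=u_i'(p)=0$ and tends to infinity at both ends of $\mathcal I_i$. Therefore $\psi_i$ is a smooth increasing bijection from $\mathcal I_i$ to $\R$. Since $u_i\ge0$, we have $\psi_i'\le2u_i'/(n(x-p))$ for $x\ne p$. By \eqref{eq:z} and continuity,
\begin{equation}\label{eq:psi}
1+x(1-x)\psi_i'(x)\le1+\frac{e^{z(x)-s_i}}{1-e^{z(x)-s_i}}=\frac{e^{u_i(x)}}{1-e^{-s_i}}
\qquad\text{on }\mathcal I_i .
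\end{equation}
Let $\Omega=\{P:\mu_i\in\mathcal I_i\text{ for all }i\}$. Write $\psi(\mu)=(\psi_i(\mu_i))_i$, and define $\Psi:\Omega\to\Gr$ by $\Psi(P)=\psi(\mu(P))\cdot P$.

We claim that every generic $Q$ is in the image of $\Psi$. Consider the function
\[
t\longmapsto\Phi_Q(t)+\frac n2\sum_i\int_0^{t_i}\big(p-\psi_i^{-1}(-r)\big)\,dr .
\]
Each integrand is strictly increasing and vanishes at $0$, and $\Phi_Q$ is bounded below. So the function tends to infinity and has a minimizer $t\in\R^n$. The vanishing of the gradient there says that $\mu_i(t\cdot Q)=\psi_i^{-1}(-t_i)$ for all $i$. Thus $t\cdot Q\in\Omega$ and $\Psi(t\cdot Q)=Q$.

By Lemma~\ref{lem:action}, the Jacobian of $\Psi$ is $e^{-\Phi_P(\psi(\mu))}|\det(I_n+\Lambda L(P))|$, where $\Lambda=\diag(\psi_i'(\mu_i))$. Convexity and $\Phi_P(0)=0$ give
\[
\Phi_P(\psi(\mu))\ge\frac n2\sum_i(\mu_i-p)\psi_i(\mu_i)=\sum_iu_i(\mu_i).
\]
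Hadamard's inequality for the positive definite matrix $I_n+\Lambda^{1/2}L(P)\Lambda^{1/2}$ gives
\[
0<\det(I_n+\Lambda L(P))\le\prod_i\big(1+\mu_i(1-\mu_i)\psi_i'(\mu_i)\big).
\]
By \eqref{eq:psi}, the Jacobian is therefore at most $\prod_i(1-e^{-s_i})^{-1}$ everywhere on $\Omega$. The area formula yields $1=\PP(\Psi(\Omega))\le\PP(\Omega)\prod_i(1-e^{-s_i})^{-1}$.
\end{proof}

\subsection{On the Sharpness of the Exponent}

For upper bounds we use the following inequality. It is a special case of \cite[Proposition 10]{BCLM}. Indeed, we may write $P=O^*P_0O$, with $P_0$ fixed and $O$ uniform in $SO(n)$, and a principal submatrix of $P$ depends only on the corresponding columns of $O$.

\begin{theorem}[\cite{BCLM}]\label{thm:BL}
Let $b_1,\dots,b_m$ be disjoint subsets of $\{1,\dots,n\}$, and let $f_l\ge0$ be a measurable function of the principal submatrix of $P$ indexed by $b_l$. Then $\E\prod_lf_l\le\prod_l(\E f_l^2)^{1/2}$.
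\end{theorem}

Each $\mu_i$ has the $\mathrm{Beta}(\frac d2,\frac{n-d}2)$ distribution. Stirling's formula, in which the error in $\ln\Gamma(x)$ is positive, decreasing, and less than $1/(12x)$, shows that its density is
\begin{equation}\label{eq:beta}
\frac{\gamma\,e^{-z(x)}}{x(1-x)},\qquad\text{where}\quad e^{-1/3}\le\gamma\sqrt{\frac{4\pi}{np(1-p)}}\le1 .
\end{equation}
We write $\erf(x)=\frac2{\sqrt\pi}\int_0^xe^{-u^2}du$ and $\erfc=1-\erf$.

\begin{proposition}
For all $n>d\ge1$ and $s>0$,
\[
(1-e^{-s})^n\le\PP\Big(\max_iz(\|x_i\|^2)<s\Big)\le\exp\Big(-\frac n6\erfc\sqrt s\Big).
\]
Consequently, $\max_iz(\|x_i\|^2)/\ln n\to1$ in probability as $n\to\infty$, uniformly in $d$.
\end{proposition}

\begin{proof}
The lower bound is Theorem~\ref{thm:product}. For the upper bound, we may assume $p\le1/2$. For $x<p$, integrating $z'$ gives $z(x)\ge n(p-x)^2/(4p(1-p))$. Equivalently, $x(1-x)|z'(x)|\le\sqrt{np(1-p)z(x)}$. Taking $z$ as the variable on $(0,p)$ in \eqref{eq:beta}, we obtain
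\[
\PP(z(\mu_i)\ge s)\ge\frac{e^{-1/3}}{2\sqrt\pi}\int_s^\infty\frac{e^{-z}}{\sqrt z}\,dz\ge\frac13\erfc\sqrt s .
\]
Now apply Theorem~\ref{thm:BL} to the indicators of the events $z(\mu_i)<s$. The last claim follows because $\erfc\sqrt s\sim e^{-s}/\sqrt{\pi s}$.
\end{proof}

\section{Two-Sided Concentration of the Norms}\label{sec:twosided}

As $\varepsilon\to0$, the lower bound in Corollary~\ref{cor:product} has order $\varepsilon^{2n}$, although only $n-1$ of the constraints are independent. We now find the correct order. Put
\[
\sigma\coloneqq\frac{\sqrt{\min\{d,n-d\}}}{n},
\]
which is comparable to the standard deviation of $\mu_i$. For a number $\beta>0$, we write $\bar\beta=\min\{1,\beta\}$.

\begin{theorem}[Two-Sided Concentration over the Stiefel Manifold]\label{thm:twosided}
Let $n\ge n_0$ and $1\le d<n$, and let $(x_i)_{i=1}^n$ be a random Parseval frame in $\R^d$.
\begin{enumerate}
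\item[(a)] For every $\beta>0$,
\[
(c\bar\beta)^{n-1}\le\PP\Big(\max_i\big|\|x_i\|^2-d/n\big|\le\beta\sigma\Big)\le(C\bar\beta)^{n-1}.
\]
\item[(b)] If $n\ge2d$ and $0<\varepsilon\le1/10$, then
\[
\erf(c\varepsilon\sqrt n)^{n-1}\le\PP\Big(\max_i\big|\|x_i\|-\sqrt{d/n}\big|\le\varepsilon\Big)\le\erf(C\varepsilon\sqrt n)^{n-1}.
\]
\end{enumerate}
\end{theorem}

By taking complements, \emph{we assume $d\le n/2$ for the rest of this section.} Then $n\sigma^2=p$ and $\sigma\le p$. Let
\[
\mathcal B\coloneqq\{a\in\Delta:\|a-p\|_\infty\le p/2\},
\]
and let $|E|$ denote the Lebesgue measure of a set $E\subset\Delta$ in the first $n-1$ coordinates. For $B\subset\{1,\dots,n\}$, put $\cut_B(P)=\sum_{i\in B,\,j\notin B}P_{ij}^2$. We call $P$ \emph{$\lambda$-expanding} if
\[
\cut_B(P)\ge\lambda p|B|\qquad\text{whenever}\qquad\frac1{3p}\le|B|\le\frac n2 .
\]
The proof rests on the following estimate. It bounds the density of $\mu$, and it shows that poorly expanding projections contribute little to that density.

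\begin{proposition}\label{prop:density}
Let $n\ge n_0$, $d\le n/2$, and $0<\lambda\le2$. For every Borel set $E\subset\mathcal B$,
\[
\PP(\mu\in E,\ P\text{ is not $\lambda$-expanding})\le\lambda^{n/288}(C/\sigma)^{n-1}|E| .
\]
In particular, $\PP(\mu\in E)\le(C/\sigma)^{n-1}|E|$.
\end{proposition}

The second statement is the case $\lambda=2$ of the first. Indeed, if $\mu\in\mathcal B$, then any set with $|B|=\lfloor n/2\rfloor$ has $\cut_B\le\frac32p|B|$, so $P$ is not $2$-expanding.

\subsection{Analytic Ingredients}

For large $d$, we prove Proposition~\ref{prop:density} by Fourier inversion. The decay comes from averaging over rotations of small blocks of coordinates. Constants with a subscript $k$ depend only on $k$. We use the following fact~\cite[Theorem 5]{KS}: in each fixed dimension, log-concave densities with mean zero and identity covariance share an upper bound of the form $Ae^{-a\|x\|}$ and a positive lower bound at the origin.

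\begin{lemma}\label{lem:block}
Let $2\le k<d$, and let $M$ be a $k\times k$ principal submatrix of $P$. For $y\in\R^k$ and $Y=\diag(y)$, put $\phi_y(N)=\E_Oe^{\ii\tr(YONO^*)}$, where $O$ is uniform in $O(k)$. Then
\[
\E\,|\phi_y(M/\sigma)|^2\le C_k\prod_{i<j}(1+|y_i-y_j|)^{-1}.
\]
\end{lemma}

\begin{proof}
The matrix $M$ has the matrix beta density~\cite{Muirhead}, proportional to
\[
\det(M)^{(d-k-1)/2}\det(I_k-M)^{(n-d-k-1)/2}\qquad\text{on }0\prec M\prec I_k .
\]
This density is log-concave. The traceless symmetric matrices form an irreducible representation of $O(n)$, and $\|P-pI_n\|_\Fr^2=d(n-d)/n$. Hence, for symmetric $k\times k$ matrices $Z$,
\[
\operatorname{Var}\tr(ZM)=\frac{2d(n-d)}{n(n-1)(n+2)}\Big(\|Z\|_\Fr^2-\frac{(\tr Z)^2}n\Big),
\]
which is comparable to $\sigma^2\|Z\|_\Fr^2$ because $k\le n/2$. So $N=(M-pI_k)/\sigma$ has density at most $C_ke^{-c_k\|N\|_\Fr}$. The Fourier transform of this envelope is a Poisson kernel, bounded by a multiple of $g(Z)=(1+\|Z\|_\Fr)^{-q-1}$, where $q=k(k+1)/2$. Since $|\phi_y(M/\sigma)|=|\phi_y(N)|$, integrating $|\phi_y|^2$ against the envelope and expanding the square gives
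\[
\E\,|\phi_y(M/\sigma)|^2\le C_kG(Y),\qquad\text{where}\quad G(Z)\coloneqq\E_O\,g(OYO^*-Z).
\]

The function $G$ is invariant under conjugation, and $\int G=\int g\le C_k$. Also $G(\diag(w))\ge c_kG(Y)$ whenever $w\in y+[0,1]^k$. By Weyl's integration formula for symmetric matrices,
\[
G(Y)\int_{y+[0,1]^k}\prod_{i<j}|w_i-w_j|\,dw\le C_k .
\]
Order the coordinates so that $y_1\le\dots\le y_k$, and restrict the integral to $w_i-y_i\in[\frac{2i-1}{2k},\frac{2i}{2k}]$. There $w_j-w_i\ge y_j-y_i+\frac1{2k}$ for $i<j$, which proves the lemma.
\end{proof}

For $y\in\R^n$, let $\osc_B(y)=\max_{i,j\in B}|y_i-y_j|$, omitting $B$ when it is the full index set, and define
\[
R_B(y)\coloneqq\prod_{i\in B}\prod_{j\in B}(1+|y_i-y_j|)^{1/|B|}.
\]
We have
\begin{equation}\label{eq:R}
1+\osc_B(y)\le R_B(y)\le(1+\osc_B(y))^{|B|},\qquad\int R_B^{-2}\le2^{|B|-1},
\end{equation}
where the integral is over $(y_i)_{i\in B}$ with one coordinate held fixed. For the first inequality, keep only the two indices $i$ at which $y_i$ is extreme, and use the triangle inequality for each $j$. For the integral, apply H\"older's inequality to the $|B|$ functions $\prod_j(1+|y_i-y_j|)^{-2}$, each of which has integral $2^{|B|-1}$.

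Given a measurable $F:\Gr\to[0,1]$, write $\widehat F(y)=\E[F(P)e^{\ii\langle y,\mu\rangle/\sigma}]$.

\begin{lemma}\label{lem:decay}
Let $2\le k<d$, and let $B_1,\dots,B_m$ be disjoint index sets, each of size at least $k$. If $F$ is invariant under conjugation by the orthogonal group of each coordinate subspace $\R^{B_l}$, then
\[
|\widehat F(y)|\le C_k^n\prod_lR_{B_l}(y)^{-(k-1)/8}.
\]
\end{lemma}

\begin{proof}
Choose $\lfloor|B_l|/k\rfloor$ disjoint blocks $b$ of size $k$ in each $B_l$. Conjugating $P$ by independent uniform orthogonal matrices on these blocks preserves both its law and the value of $F$. Averaging over these matrices, and then applying Theorem~\ref{thm:BL} and Lemma~\ref{lem:block}, we get
\[
|\widehat F(y)|\le\E\prod_b|\phi_{y_b}(P_{bb}/\sigma)|\le C_k^n\prod_b\prod_{\substack{i,j\in b\\i<j}}(1+|y_i-y_j|)^{-1/2}.
\]
If the blocks are chosen uniformly at random, a given pair in $B_l$ shares a block with probability at least $(k-1)/(2|B_l|)$. The geometric mean of the bound over all choices gives the result.
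\end{proof}

\begin{lemma}\label{lem:cut}
Let $1/(3p)\le|B|\le n/2$ and $0<\lambda\le2$, and put $F_B(P)=\exp\big(-n\cut_B(P)/(\lambda p|B|)\big)$. Then $\E F_B\le C^n\lambda^{n/96}$.
\end{lemma}

\begin{proof}
Put $\eta=\lambda^{1/4}$. We may assume that $2e\eta\le1$. If $\cut_B>\eta^2p|B|$, then $F_B\le e^{-n/\eta^2}\le\eta^{2n}$. It therefore suffices to show that $\PP(\cut_B\le\eta^2p|B|)\le C^n\eta^{n/24}$.

The off-diagonal part of the $i$-th row of $P$ has squared length $\mu_i(1-\mu_i)$, and its direction is uniform in $\R^{n-1}$. Hence $\cut_B=\sum_{i\in B}\mu_i(1-\mu_i)\xi_i$, where $\xi_i$ is the sum of the squares of $n-|B|\ge n/2$ coordinates of a uniform unit vector. By the standard lower tail bound~\cite[Lemma 2.2]{DG}, $\PP(\xi_i\le\eta)\le(2e\eta)^{n/4}$.

Suppose that all $\xi_i>\eta$ and $\cut_B\le\eta^2p|B|$. Then $\mu_i(1-\mu_i)\le2\eta p$ for at least half of the indices in $B$. Since $d\le n-d$ and $(1-p)^{-(n-d)}\le e^d$, we have $e^{-z(x)}\le(ex(1-x)/p)^{d/2}$. Theorem~\ref{thm:product} implies $\PP(z(\mu_i)\ge s)\le e^{-s}$, so
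\[
\PP\big(\mu_i(1-\mu_i)\le2\eta p\big)\le(2e\eta)^{d/2}.
\]
By Theorem~\ref{thm:BL} and a union bound over subsets, the probability that this happens for half of $B$ is at most $2^n(2e\eta)^{d|B|/8}$. As $d|B|\ge n/3$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:density}]
\emph{Case 1: $d>2401$.} Fix $B$ with $1/(3p)\le|B|\le n/2$, and let $F=F_B$. We bound $\widehat F$ in three ways. The first is $|\widehat F|\le\E F\le C^n\lambda^{n/96}$.

Next, $F$ is a Gaussian function of off-diagonal entries. So $F(P)=\E_Ze^{\ii\tr(ZP)/\sigma}$ for a Gaussian symmetric matrix $Z$ with zero diagonal. For fixed $Z$, let $w$ be the vector of eigenvalues of $\diag(y)+Z$. Diagonal entries lie between the extreme eigenvalues, so $\osc(w)\ge\osc(y)$. By invariance, $\E\, e^{\ii\tr((\diag(y)+Z)P)/\sigma}=\E\, e^{\ii\langle w,\mu\rangle/\sigma}$. Apply Lemma~\ref{lem:decay} to the constant function $1$, with the full index set and $k=2401$. Together with \eqref{eq:R}, this gives the second bound,
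\[
|\widehat F(y)|\le C^n(1+\osc(y))^{-300}.
\]

Finally, $F$ is invariant under the orthogonal groups of $\R^B$ and $\R^{B^c}$. Lemma~\ref{lem:decay} with $k=49$ gives the third bound,
\[
|\widehat F(y)|\le C^nR_B(y)^{-6}R_{B^c}(y)^{-6}(1+\osc(y))^{288}.
\]
The last factor is needed only when $|B|\le48$. In that case we apply the lemma to $B^c$ alone and use the upper bound on $R_B$ in \eqref{eq:R}.

The geometric mean of the three bounds yields
\[
|\widehat F(y)|\le C^n\lambda^{n/288}R_B(y)^{-2}R_{B^c}(y)^{-2}(1+\osc(y))^{-2}.
\]
To integrate over $\{y_n=0\}$, fix $i_0\in B$ and $j_0\notin B$. Use the volume-preserving coordinates $y_i-y_{i_0}$ for $i\in B\setminus\{i_0\}$, $y_j-y_{j_0}$ for $j\in B^c\setminus\{j_0\}$, and $y_{i_0}-y_{j_0}$. By \eqref{eq:R} and $\osc(y)\ge|y_{i_0}-y_{j_0}|$, the integral is at most $C^n\lambda^{n/288}$. Fourier inversion now gives
\[
\E[F\,\mathbf 1_{\mu\in E}]\le\lambda^{n/288}(C/\sigma)^{n-1}|E| .
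\]
Since $F\ge e^{-n}$ whenever $\cut_B<\lambda p|B|$, summing over the at most $2^n$ sets $B$ completes this case.

\smallskip
\emph{Case 2: $d\le2401$.} Here constants depending on $d$ are absolute, and $\sigma$ is comparable to $1/n$. Let $q=d(d+1)/2$, and write the frame vectors as $\sqrt{a_i}\,\theta_i$ with $\|\theta_i\|=1$.

Suppose that $\mu\in\mathcal B$ and that $\cut_B<\lambda p|B|$ for some $B$ with $|B|\le n/2$. Then some $i\in B$ has $\sum_{j\notin B}\langle\theta_i,\theta_j\rangle^2<4\lambda/p\le4\lambda n$. So there is a set $J\not\ni i$ of size $\lceil n/4\rceil$ such that
\begin{equation}\label{eq:star}
|\langle\theta_i,\theta_j\rangle|<4\sqrt\lambda\qquad\text{for all }j\in J .
\end{equation}
There are at most $n2^n$ pairs $(i,J)$, and we fix one. Let $E'\subset(p/4,2p)^{n-1}$ be an open set containing the coordinate projection of $E$. Let $\mathcal O$ be the open set of $n\times d$ matrices satisfying \eqref{eq:star}, $(a_1,\dots,a_{n-1})\in E'$, and $a_n\in(p/4,2p)$.

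Let $X$ have independent $\mathcal N(0,1/n)$ entries. Then $X=US^{1/2}$, where $U$ is a random Parseval frame independent of $S=X^*X$. Conditioned on $\|S-I_d\|_\Fr\le\delta$, the matrix $X$ converges in law to $U$ as $\delta\to0$. The density of $S$ is log-concave, with mean $I_d$ and covariance $2/n$ times the identity. So the conditioning event has probability at least $c\delta^q$ for small $\delta$, and
\begin{equation}\label{eq:limit}
\PP(U\in\mathcal O)\le C\liminf_{\delta\to0}\delta^{-q}\,\PP(X\in\mathcal O,\ \|S-I_d\|_\Fr\le\delta).
\end{equation}

For $X$, all the $a_l$ and $\theta_l$ are independent, and each $a_l$ has density at most $Cn$ on $(p/4,2p)$. The conditions on the $a_l$, together with $|\sum a_l-d|\le\sqrt d\,\delta$, thus have probability at most $(Cn)^n|E'|\delta$. Condition \eqref{eq:star} has probability at most $C^n\lambda^{n/8}$.

If $d\ge2$, we also use the traceless part of $S$. For a traceless symmetric matrix $Z$ and a uniform unit vector $\theta$,
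\[
|\E\, e^{\ii\langle\theta,Z\theta\rangle}|\le C(1+\|Z\|_\Fr)^{-1/2}.
\]
To see this, average over rotations of the plane spanned by eigenvectors for the two extreme eigenvalues. The modulus of the average is $|J_0(r^2(\lambda_{\max}-\lambda_{\min})/2)|$, where $J_0$ is the Bessel function and $r$ is the length of the component of $\theta$ in that plane. Then use $|J_0(x)|\le|x|^{-1/2}$ and $\E\, r^{-1}<\infty$.

Since $n\ge n_0$, there are $2q$ indices outside $J\cup\{i\}$. Condition on everything except their directions, with all $a_l>p/4$. The traceless part of $S$, which has dimension $q-1$, then has characteristic function bounded by $C(1+\|Z\|_\Fr/n)^{-q}$. Its density is at most $Cn^{q-1}$, so its norm is at most $\delta$ with probability at most $C(n\delta)^{q-1}$. This last bound is trivially true for $d=1$.

Multiplying the three probabilities in \eqref{eq:limit} gives $\PP(U\in\mathcal O)\le\lambda^{n/8}(Cn)^{n-1}|E'|$, because $n^q\le C^n$. We finish by taking the infimum over $E'$ and summing over $(i,J)$.
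\end{proof}

\subsection{Geometric Ingredients}

We next contract the Grassmannian toward the projections with constant diagonal. For generic $P$ and $0\le r\le1$, Lemma~\ref{lem:action}(c) provides a unique $t=t(r,P)\in H$ such that $\Theta_rP\coloneqq t\cdot P$ satisfies
\begin{equation}\label{eq:contract}
\mu(\Theta_rP)-p=r(\mu(P)-p).
\end{equation}
For $r>0$, the map $\Theta_r$ is injective, since a generic projection is determined by its orbit and its diagonal.

\begin{lemma}\label{lem:contract}
Let $0<\lambda\le1$, and let $P$ be generic and $\lambda$-expanding, with $\mu=\mu(P)\in\mathcal B$.
\begin{enumerate}
\item[(a)] The Jacobian of $\Theta_r$ at $P$ is at least $(r\lambda^2/96)^{n-1}$.
\item[(b)] If $\|\mu-p\|_2\le\lambda^{3/2}\sqrt p/20$, then $\|P-\Theta_0P\|_\Fr\le5\|\mu-p\|_2/(\lambda\sqrt p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $Q$ is any $(\lambda/4)$-expanding projection with $\mu(Q)\in\mathcal B$. If $p|B|<1/3$, then $m=\tr Q_{BB}$ lies in $[p|B|/2,1/2]$, and
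\[
\cut_B(Q)=m-\|Q_{BB}\|_\Fr^2\ge m-m^2\ge p|B|/4 .
\]
So $\cut_B(Q)\ge\lambda p|B|/4$ for all $|B|\le n/2$. Cheeger's inequality~\cite{Mohar} bounds the spectral gap of a weighted Laplacian from below by the square of $\min_{|B|\le n/2}\cut_B/|B|$, divided by twice the largest degree. The degrees here are at most $3p/2$, so
\begin{equation}\label{eq:gap}
L(Q)\succeq\lambda^2p/48\qquad\text{on }H .
\end{equation}

(a) By \eqref{eq:contract}, $\nabla\Phi_P(t)=r\nabla\Phi_P(0)$. Convexity gives
\[
\Phi_P(t)\le\langle\nabla\Phi_P(t),t\rangle=r\langle\nabla\Phi_P(0),t\rangle\le r\Phi_P(t).
\]
Hence $\Phi_P(t)\le0$; for $r=1$ this holds because $t=0$. Differentiating \eqref{eq:contract} along the orbit of $P$ gives
\[
L(\Theta_rP)(I_n+Dt\circ A_P)=rL(P).
\]
The matrix $I_n+Dt\circ A_P$ fixes constant vectors and preserves $H$. By Lemma~\ref{lem:action}(a), the Jacobian is at least $r^{n-1}\det(L(P)|_H)/\det(L(\Theta_rP)|_H)$. The numerator is controlled by \eqref{eq:gap}. The denominator is at most $(2p)^{n-1}$ by the arithmetic--geometric mean inequality, since $\tr L\le d$.

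(b) Let $P_r=\Theta_rP$. Its diagonal stays in $\mathcal B$. Differentiating \eqref{eq:contract} in $r$ gives $L(P_r)\dot t=\mu-p$. By Lemma~\ref{lem:action}(b),
\[
\|\dot P_r\|_\Fr^2=\tfrac12\big\langle\mu-p,\,(L(P_r)|_H)^{-1}(\mu-p)\big\rangle .
\]
The function $\sqrt{\cut_B}$ is $1$-Lipschitz in the Frobenius norm, and $p|B|\ge1/3$ for the sets in the definition of expansion. So $P_r$ is $(\lambda/4)$-expanding as long as $\|P_r-P\|_\Fr\le\sqrt{\lambda/12}$. While this holds, \eqref{eq:gap} bounds the speed by
\[
\frac{5\|\mu-p\|_2}{\lambda\sqrt p}\le\frac{\sqrt\lambda}4<\sqrt{\lambda/12}.
\]
Thus the path cannot leave this ball as $r$ decreases from $1$ to $0$, and the speed bound holds throughout.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:twosided}}

\begin{proof}[Proof of Theorem~\ref{thm:twosided}]
(a) For $\beta\le1/2$, the upper bound follows from Proposition~\ref{prop:density}. For larger $\beta$ it is trivial.

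For the lower bound, let $\mathcal A=\{\|\mu-p\|_\infty\le\sigma/2\}$. If $|\sqrt{\mu_i}-\sqrt p|<1/(5\sqrt n)$, then $|\mu_i-p|\le\sigma/2$. So Corollary~\ref{cor:product} gives $\PP(\mathcal A)\ge(1-e^{-1/50})^n$. By Proposition~\ref{prop:density}, there is an absolute $\lambda\in(0,1]$ such that the generic $\lambda$-expanding projections carry at least half of the measure of $\mathcal A$. The map $\Theta_{\bar\beta}$ sends this half injectively into $\{\|\mu-p\|_\infty\le\beta\sigma\}$. Lemma~\ref{lem:contract}(a) now gives the claim.

(b) Put $x=\varepsilon\sqrt n$. For $x\le1$, the event contains $\{\|\mu-p\|_\infty\le x\sigma\}$ and is contained in $\{\|\mu-p\|_\infty\le3x\sigma\}$. Part (a) therefore gives the lower bound for $x\le1$, and the upper bound for $x\le x_0$, where $x_0>0$ is absolute. For $x\ge1$, the lower bound follows from Corollary~\ref{cor:product}, because $(1-e^{-x^2/2})^2\ge\erf(cx)$ on that range when $c$ is small.

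It remains to prove the upper bound for $x\ge x_0$. Let $u-\sqrt p\in[\varepsilon,\varepsilon+n^{-1/2}]$. Then $u\le(2+x)\sqrt p$, and $u\le0.91$ if $n_0\ge100$. By \eqref{eq:z}, $z(u^2)\le C(1+x)^2$. By \eqref{eq:beta}, the density of $\|x_i\|$ at $u$ is at least $c\sqrt n\,e^{-C(1+x)^2}/(2+x)$. Hence $\PP(\|x_i\|>\sqrt p+\varepsilon)\ge e^{-Cx^2}$. Theorem~\ref{thm:BL} bounds the probability in question by $(1-e^{-Cx^2})^{n/2}$. Since $\erfc(y)\le e^{-y^2}$ and $x\ge x_0$, this is at most $\erf(C'x)^{n-1}$ for an absolute $C'$.
\end{proof}

\section{Application to the Paulsen Problem}\label{sec:paulsen}

We return to general $1\le d<n$. Let $\epsF$ be the set of frames $X\in\R^{n\times d}$ with
\[
\|X^*X-I_d\|_\op\le\varepsilon\qquad\text{and}\qquad\big|\|x_i\|^2-p\big|\le\varepsilon p\quad\text{for all }i .
\]
Let $\F$ be the set of equal-norm Parseval frames, and put $\dist(X)=\min_{Y\in\F}\|X-Y\|_\Fr$. The Paulsen problem asks for bounds on $\dist(X)^2$ over $\epsF$. As in~\cite{BKN}, we sample from the normalized Lebesgue measure $\nu$ on $\epsF$.

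\begin{theorem}[The Typical Paulsen Distance]\label{thm:paulsen}
Let $n\ge n_0$, $1\le d<n$, and $0<\varepsilon\le1/2$. Let $X$ be drawn uniformly from $\epsF$. With probability at least $1-3e^{-n}$,
\[
c\,\mathcal D\le\dist(X)^2\le C\,\mathcal D,\qquad\text{where}\quad
\mathcal D\coloneqq\varepsilon^2d+\min\Big\{1,\frac{\varepsilon^2d^2}{n-d}\Big\}.
\]
\end{theorem}

If $n\ge2d$, then $\mathcal D\le2\varepsilon^2d$. If $1/2<\varepsilon<1$, then every $X\in\epsF$ has $\dist(X)^2\le(\sqrt{2d}+\sqrt d)^2\le24\varepsilon^2d$. We obtain the following.

\begin{corollary}
If $n\ge\max\{n_0,2d\}$ and $0<\varepsilon<1$, then a uniformly random $X\in\epsF$ satisfies $\dist(X)^2\le C\varepsilon^2d$ with probability at least $1-3e^{-n}$.
\end{corollary}

We first prove a version of the theorem for projections, and then transfer it to frames.

\subsection{Distance Estimates on the Grassmannian}

Let $\rho(P)=\min\{\|P-Q\|_\Fr:Q\in\Gr,\ \mu(Q)=p\}$. The next lemma and proposition are unchanged by Naimark complements, so we assume $d\le n/2$ in their proofs. The volume formula for $\ell_1$ balls gives
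\begin{equation}\label{eq:l1}
\big|\{a\in\Delta:\|a-p\|_1\le n\alpha\sigma\}\big|\le\frac{(2n\alpha\sigma)^{n-1}}{(n-1)!}\le(C\alpha\sigma)^{n-1}.
\end{equation}

\begin{lemma}\label{lem:tube}
For $n\ge n_0$, $\beta>0$, and $0<\kappa\le1$,
\[
\PP\big(\|\mu-p\|_\infty\le\beta\sigma,\ \rho\le\kappa\bar\beta\big)\le C^n\kappa^{n/4}\bar\beta^{\,n-1}.
\]
\end{lemma}

\begin{proof}
The $\ell_1$ norm of the diagonal of $P-Q$ is at most its trace norm, and its rank is at most $2d$. Hence $\|\mu-p\|_1\le\sqrt{2d}\,\rho=\sqrt2\,n\sigma\rho$. For $\beta\le1/2$, the claim follows from Proposition~\ref{prop:density} and \eqref{eq:l1}.

For $\beta>1/2$, we may assume $\kappa\le1/6$. If $\rho\le\kappa$, then $|\mu_i-p|\le3\kappa\sigma$ for at least half of the indices. By \eqref{eq:beta}, each of these events has probability at most $C\kappa$. Theorem~\ref{thm:BL} and a union bound give the estimate $2^n(C\kappa)^{n/4}$.
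\end{proof}

Let $0<\alpha\le\beta$ and $K\ge1$. We call a probability measure $\pi$ on $\Gr$ \emph{$(\alpha,\beta,K)$-admissible} if it has density at most $K^n\bar\alpha^{\,1-n}$ with respect to $\PP$ and is carried by the set
\begin{equation}\label{eq:support}
\{P:\|\mu-p\|_1\le n\alpha\sigma,\ \|\mu-p\|_\infty\le\beta\sigma\}.
\end{equation}
By Theorem~\ref{thm:twosided}(a), conditioning $\PP$ on $\|\mu-p\|_\infty\le\beta\sigma$ gives a $(\beta,\beta,K_0)$-admissible measure $\pi_\beta$, where $K_0$ is absolute.

\begin{proposition}\label{prop:admissible}
Let $n\ge n_0$, and let $\pi$ be $(\alpha,\beta,K)$-admissible. There are $c_K,C_K>0$, depending only on $K$, such that:
\begin{enumerate}
\item[(a)] $\rho\le C_K\beta$ with $\pi$-probability at least $1-e^{-n}$;
\item[(b)] if $\beta\le K\alpha$, then $c_K\bar\beta\le\rho\le C_K\bar\beta$ with $\pi$-probability at least $1-2e^{-n}$.
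\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: small deviations.} Suppose that $\alpha\le1$ and $\beta\le\sqrt d/2$. Then $\mu\in\mathcal B$ on the set \eqref{eq:support}. By Proposition~\ref{prop:density} and \eqref{eq:l1},
\[
\pi(P\text{ is not $\lambda$-expanding})\le(CK)^n\lambda^{n/288}\le e^{-n}
\]
for a suitable $\lambda=\lambda(K)\le1$. On \eqref{eq:support} we also have $\|\mu-p\|_2^2\le n\alpha\beta\sigma^2=\alpha\beta p$. Put $\delta_K=\lambda^{3/2}/20$, and note that $\alpha\beta\le\delta_K^2$ forces $\alpha\le1$. Lemma~\ref{lem:contract}(b) shows that
\begin{equation}\label{eq:local}
\pi\big(\rho\le5\sqrt{\alpha\beta}/\lambda\big)\ge1-e^{-n}\qquad\text{if }\alpha\beta\le\delta_K^2\text{ and }\beta\le\sqrt d/2 .
\end{equation}

\emph{Step 2: a tail bound.} Apply \eqref{eq:local} to $\pi_\beta$ with $\beta=\delta_{K_0}$. Together with Theorem~\ref{thm:twosided}(a), this gives $\PP(\rho\le1)\ge C^{-n}$. The function $\rho$ is $1$-Lipschitz in the Frobenius norm. By concentration of measure on $SO(n)$~\cite{Ledoux}, it deviates from its median by more than $t$ with probability at most $Ce^{-cnt^2}$. The median is therefore bounded by an absolute constant, and $\PP(\rho^2>Cx)\le e^{-nx}$ for all $x\ge1$. For any admissible $\pi$, it follows that
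\begin{equation}\label{eq:tail}
\pi\big(\rho^2>C(1+\ln(K/\bar\alpha))\big)\le e^{-n}.
\end{equation}

\emph{Step 3: conclusion.} If $\beta>\sqrt d/2$, then (a) holds because $\rho\le\sqrt{2d}$. If $\beta\le\sqrt d/2$ and $\alpha\beta\le\delta_K^2$, it follows from \eqref{eq:local}. In the remaining case, $\beta>\delta_K$ and $1/\alpha<\beta/\delta_K^2$. Then $1+\ln(K/\bar\alpha)\le C_K\beta^2$, and (a) follows from \eqref{eq:tail}.

The upper bound in (b) follows from (a) if $\beta\le1$. If $\beta>1$, it follows from \eqref{eq:tail}, since then $\bar\alpha\ge1/K$. Finally, Lemma~\ref{lem:tube} gives $\pi(\rho\le\kappa\bar\beta)\le(CK^2)^n\kappa^{n/4}$, which is at most $e^{-n}$ for small $\kappa=\kappa(K)$.
\end{proof}

Applying part (b) to $\pi_\beta$ with $\beta=\varepsilon p/\sigma$ determines the typical distance in the projection problem of~\cite{CC}.

\begin{corollary}
Let $n\ge n_0$, $1\le d<n$, and $\varepsilon>0$. Let $P$ be a uniformly random rank-$d$ projection, conditioned on $|P_{ii}-d/n|\le\varepsilon d/n$ for all $i$. With probability at least $1-2e^{-n}$, $\rho(P)^2$ is within absolute constant factors of $\min\{1,\ \varepsilon^2d^2/\min\{d,n-d\}\}$.
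\end{corollary}

\subsection{Proof of Theorem~\ref{thm:paulsen}}

Write $X\in\epsF$ in polar form as $X=US^{1/2}$, where $S=X^*X$, and let $P=UU^*$. Then
\begin{equation}\label{eq:dist}
\tfrac14\max\{\|S-I_d\|_\Fr,\ \rho(P)\}\le\dist(X)\le\varepsilon\sqrt d+\rho(P).
\end{equation}
For the upper bound, note that $\|X-U\|_\Fr=\|S^{1/2}-I_d\|_\Fr\le\varepsilon\sqrt d$. If $Q\in\Gr$ makes principal angles $\vartheta_j$ with $P$, then $Q=VV^*$ for a Parseval frame $V$ with
\[
\|U-V\|_\Fr^2=2\sum_j(1-\cos\vartheta_j)\le2\sum_j\sin^2\vartheta_j=\|P-Q\|_\Fr^2 .
\]
For the lower bound, $U$ is the nearest Parseval frame to $X$, so $\|S-I_d\|_\Fr\le3\|X-U\|_\Fr\le3\dist(X)$. If $V\in\F$ is nearest to $X$, then $\rho(P)\le2\|U-V\|_\Fr\le4\dist(X)$.

In polar coordinates, Lebesgue measure is a multiple of the product of Haar measure in $U$ and $\det(S)^{(n-d-1)/2}dS$; see~\cite{Chikuse,Muirhead}. Let $W$ be the second measure, restricted to $\|S-I_d\|_\op\le\varepsilon$. Then $\nu$ is the normalized restriction of $\PP\otimes W$ to the set where the norm constraints hold.

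The determinant can push the trace of $S$ close to its upper limit, which leaves little room for the norms. We therefore condition on the trace. Put
\[
\tau=\frac{\tr S}d,\qquad h=\varepsilon-|\tau-1|,\qquad\alpha=\frac{4hp}\sigma,\qquad\beta=\frac{4\varepsilon p}\sigma .
\]
Almost surely $h>0$. Let $W_\tau$ be the probability measure obtained from $W$ by conditioning on $\tau$. It is log-concave and invariant under conjugation by $O(d)$. Define
\[
w_\tau(P)\coloneqq W_\tau\{S:US^{1/2}\in\epsF\},
\]
which depends only on $P$ by this invariance. Under $\nu$, the conditional law of $P$ given $\tau$ has density $w_\tau/\E w_\tau$.

\begin{lemma}\label{lem:weight}
Under the assumptions of Theorem~\ref{thm:paulsen}, there is an absolute $K_1$ such that $\E w_\tau\ge K_1^{-n}\bar\alpha^{\,n-1}$, and the conditional law of $P$ given $\tau$ is $(\alpha,\beta,K_1)$-admissible.
\end{lemma}

\begin{proof}
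We first check the support condition. Let $X\in\epsF$, and let $u_i$ be the rows of $U$. The number $\|x_i\|^2=\langle u_i,Su_i\rangle$ lies both in $[(1-\varepsilon)p,(1+\varepsilon)p]$ and in $[(1-\varepsilon)\mu_i,(1+\varepsilon)\mu_i]$. Hence $|\mu_i-p|\le4\varepsilon p=\beta\sigma$. Choose $\omega\in\{1-\varepsilon,1+\varepsilon\}$ with $|\omega-\tau|=h$. The numbers $\|x_i\|^2-\omega p$ have a common sign and sum to $\pm hd$, and the same is true of the numbers $\|x_i\|^2-\omega\mu_i$. So $\omega\|\mu-p\|_1\le2hd$, and $\|\mu-p\|_1\le4hd=n\alpha\sigma$.

Since $w_\tau\le1$, it remains to bound $\E w_\tau$ from below. By Theorem~\ref{thm:twosided}(a), it suffices to prove that
\[
w_\tau(P)\ge(6e)^{-n}\qquad\text{whenever }\|\mu-p\|_\infty\le hp/3 .
\]
Fix such a $P$. Let $S$ have law $W_\tau$, and put $\zeta_i=\langle u_i,(S-\tau I_d)u_i\rangle$. Then
\[
\big|\|x_i\|^2-p\big|\le|\zeta_i|+\tau|\mu_i-p|+|\tau-1|p\le|\zeta_i|+hp/2+(\varepsilon-h)p .
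\]
So $w_\tau(P)$ is at least the probability that $\|\zeta\|_\infty\le hp/2$.

The vector $\zeta$ is log-concave with mean zero. The matrix $S-\omega I_d$ is semidefinite, of a fixed sign, with mean $\pm hI_d$. Hence $\E|\zeta_i|\le2h\mu_i\le\frac73hp$. Add to $\zeta$ an independent uniform point of $[-hp/2,hp/2]^n$. The sum has mean zero, and its coordinates have absolute first moments at most $3hp$. Its density
\[
f(v)=(hp)^{-n}\,W_\tau(\|\zeta-v\|_\infty\le hp/2)
\]
is log-concave by Pr\'ekopa's theorem. We now use a standard entropy argument; compare~\cite{BM}. Jensen's inequality gives $\ln f(0)\ge\int f\ln f$. Entropy is subadditive, and a real random variable with absolute first moment at most $m$ has entropy at most $\ln(2em)$. Thus $f(0)\ge(6ehp)^{-n}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:paulsen}]
Let $\mathcal N=\{S:\|S-(1+\varepsilon/4)I_d\|_\op\le\varepsilon/8\}$. On this set $h\ge\varepsilon/2$. By Lemma~\ref{lem:weight}, the $(\PP\otimes W)$-measure of $\epsF$ is at least $C^{-n}\bar\beta^{\,n-1}W(\mathcal N)$. So, for Borel sets $\mathcal S$ of symmetric matrices and $\mathcal P\subset\Gr$,
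\begin{equation}\label{eq:compare}
\nu(S\in\mathcal S,\ P\in\mathcal P)\le C^n\,\frac{W(\mathcal S)}{W(\mathcal N)}\cdot\frac{\PP(P\in\mathcal P,\ \|\mu-p\|_\infty\le\beta\sigma)}{\bar\beta^{\,n-1}} .
\end{equation}
The last fraction is always at most $C^n$, by Theorem~\ref{thm:twosided}(a).

Let $q=d(d+1)/2$. The usual norm estimate for Gaussian symmetric matrices shows that at least half of the Frobenius ball of radius $\sqrt d$ has operator norm at most $C$. Hence a Frobenius ball of radius $\kappa\varepsilon\sqrt d$ has Lebesgue measure at most $(C\kappa)^q$ times that of $\mathcal N$.

\smallskip
\emph{Case 1: $n\ge2d$.} Here $\beta=4\varepsilon\sqrt d$, and $\mathcal D$ is comparable to $\varepsilon^2d$. The upper bound holds with probability at least $1-e^{-n}$, by \eqref{eq:dist}, Lemma~\ref{lem:weight}, and Proposition~\ref{prop:admissible}(a).

For the lower bound, suppose that $\dist(X)\le\kappa\varepsilon\sqrt d$. By \eqref{eq:dist}, $\rho\le\kappa\beta$, and $S$ lies in the Frobenius ball $\mathcal S$ of radius $4\kappa\varepsilon\sqrt d$ about $I_d$. There $\det S\le\tau^d\le(1+4\kappa\varepsilon)^d$. Since $n-d-1\ge n/4$, for all $\kappa$ below an absolute constant we have
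\[
\frac{W(\mathcal S)}{W(\mathcal N)}\le(C\kappa)^q\Big(\frac{1+4\kappa\varepsilon}{1+\varepsilon/8}\Big)^{d(n-d-1)/2}\le e^{-c\varepsilon dn}.
\]
By \eqref{eq:compare}, there is an absolute $K_2\ge1$ such that the event has probability at most $e^{-n}$ whenever $\varepsilon d\ge K_2$. If instead $\varepsilon d<K_2$, then $\beta\le4K_2\bar\beta$. In that case \eqref{eq:compare} and Lemma~\ref{lem:tube} bound the probability by $C^n(4K_2\kappa)^{n/4}$, which is at most $e^{-n}$ for a small absolute $\kappa$.

\smallskip
\emph{Case 2: $n<2d$.} Here $\beta=4\varepsilon d/\sqrt{n-d}$, and $\mathcal D$ is comparable to $\varepsilon^2d+\bar\beta^2$. Let $\mathcal S$ be the union of the Frobenius balls of radius $\kappa\varepsilon\sqrt d$ about $I_d$ and $(1\pm\varepsilon)I_d$. The density of $W$ is at most $(3/2)^q$ everywhere and at least $1$ on $\mathcal N$. Since $q>n/2$, \eqref{eq:compare} gives
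\[
\nu(S\in\mathcal S)\le C^n(C\kappa)^q\le e^{-n}
\]
for a small absolute $\kappa$, which we now fix.

If $S\notin\mathcal S$, then $\|S-I_d\|_\Fr\ge\kappa\varepsilon\sqrt d$. With $\omega$ as in the proof of Lemma~\ref{lem:weight}, we also have
\[
\kappa^2\varepsilon^2d\le\|S-\omega I_d\|_\Fr^2\le\|S-\omega I_d\|_\op\,|\tr(S-\omega I_d)|\le2\varepsilon hd .
\]
Thus $\beta\le2\alpha/\kappa^2$. For each $\tau$ with this property, apply Proposition~\ref{prop:admissible}(b), with $K=\max\{K_1,2/\kappa^2\}$, to the conditional law of $P$ given $\tau$. We conclude that, with probability at least $1-3e^{-n}$, both $\|S-I_d\|_\Fr\ge\kappa\varepsilon\sqrt d$ and $c\bar\beta\le\rho\le C\bar\beta$. The theorem now follows from \eqref{eq:dist}.
\end{proof}

\subsection{On the Range of the Quadratic Bound}

Theorem~\ref{thm:paulsen} identifies when the $O(\varepsilon^2d)$ bound of~\cite{BKN} is true, because
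\[
\frac{\mathcal D}{\varepsilon^2d}=1+\min\Big\{\frac1{\varepsilon^2d},\ \frac d{n-d}\Big\}.
\]

\begin{corollary}
Consider a sequence of parameters with $n\to\infty$, $1\le d<n$, and $0<\varepsilon\le1/2$. A uniformly random $X\in\epsF$ satisfies $\dist(X)^2=O(\varepsilon^2d)$ with probability tending to $1$ if and only if $\max\{\varepsilon^2d,\ (n-d)/d\}$ is bounded away from zero.
\end{corollary}

For example, if $n=d+1\ge n_0$ and $\varepsilon=1/d$, then $\mathcal D$ is comparable to $\varepsilon d$. The lower bounds of order $\varepsilon d$ in~\cite{Ram,BKN,MNS} come from specially constructed frames. At these parameters, that order is attained by all but an exponentially small fraction of $\epsF$.

\begin{thebibliography}{99}

\bibitem{BKN} S.~A. Ballas, F.~Karabatman, and T.~Needham. Geometric perspective on concentration phenomena in frame theory. arXiv:2605.03867, 2026.

\bibitem{Barthe} F.~Barthe. On a reverse form of the Brascamp--Lieb inequality. \emph{Invent. Math.} 134, 1998.

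\bibitem{BCLM} F.~Barthe, D.~Cordero-Erausquin, M.~Ledoux, and B.~Maurey. Correlation and Brascamp--Lieb inequalities for Markov semigroups. \emph{Int. Math. Res. Not.}, 2011. Numbering as in arXiv:0907.2858.

\bibitem{BM} S.~Bobkov and M.~Madiman. The entropy per coordinate of a random vector is highly constrained under convexity conditions. \emph{IEEE Trans. Inform. Theory} 57, 2011.

\bibitem{CC} J.~Cahill and P.~G. Casazza. The Paulsen problem in operator theory. \emph{Oper. Matrices} 7, 2013.

\bibitem{Chikuse} Y.~Chikuse. \emph{Statistics on Special Manifolds}. Springer, 2003.

\bibitem{DG} S.~Dasgupta and A.~Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures Algorithms} 22, 2003.

\bibitem{GGMS} I.~M. Gelfand, R.~M. Goresky, R.~D. MacPherson, and V.~V. Serganova. Combinatorial geometries, convex polyhedra, and Schubert cells. \emph{Adv. Math.} 63, 1987.

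\bibitem{HM} L.~Hamilton and A.~Moitra. The Paulsen problem made simple. \emph{Israel J. Math.} 246, 2021.

\bibitem{HLW} P.~Hayden, D.~W. Leung, and A.~Winter. Aspects of generic entanglement. \emph{Comm. Math. Phys.} 265, 2006.

\bibitem{HP} R.~B. Holmes and V.~I. Paulsen. Optimal frames for erasures. \emph{Linear Algebra Appl.} 377, 2004.

\bibitem{KS} A.~K.~H. Kim and R.~J. Samworth. Global rates of convergence in log-concave density estimation. \emph{Ann. Statist.} 44, 2016. Numbering as in arXiv:1404.2298.

\bibitem{KLLR} T.~C. Kwok, L.~C. Lau, Y.~T. Lee, and A.~Ramachandran. The Paulsen problem, continuous operator scaling, and smoothed analysis. In \emph{Proc. 50th ACM STOC}, 2018.

\bibitem{KLR} T.~C. Kwok, L.~C. Lau, and A.~Ramachandran. Spectral analysis of matrix scaling and operator scaling. arXiv:1904.03213, 2019.

\bibitem{LR} L.~C. Lau and A.~Ramachandran. Optimal bounds for Tyler's M-estimator for elliptical distributions. arXiv:2510.13751, 2025.

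\bibitem{Ledoux} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem{MNS} D.~G. Mixon, T.~Needham, and C.~Shonkwiler. Optimal bounds for the complex Paulsen problem. arXiv:2612.11269, 2026.

\bibitem{Mohar} B.~Mohar. Some applications of Laplace eigenvalues of graphs. In \emph{Graph Symmetry}. Kluwer, 1997.

\bibitem{Muirhead} R.~J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.

\bibitem{Ram} A.~Ramachandran. \emph{Geodesic Convex Analysis of Group Scaling for the Paulsen Problem and the Tensor Normal Model}. PhD thesis, University of Waterloo, 2021.

\bibitem{RV} M.~Rudelson and R.~Vershynin. Small ball probabilities for linear images of high dimensional distributions. arXiv:1402.4492, 2014.

\bibitem{Sidak} Z.~\v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 1967.

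\end{thebibliography}

\end{document}
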